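# Adaptive Dropouts in Single-Round Differentially Private Mean Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Correlated noise lets an untrusted server privately estimate the mean of $n$ inputs in one round, even if $p$ users drop out. Existing guarantees for such protocols take the dropouts to be independent of the noise. We study dropouts that may depend on it, allowing arbitrary correlated keys, encoders and decoders. Fix $\epsilon$, take inputs in $[-1,1]$, and let a constant fraction of the users collude with the server. We show that the optimal root-mean-square error of the sum is $(2+o(1))\,pL/\epsilon$ whenever $L=\ln\min\{n/p^2,1/\delta\}\to\infty$. A saturated or truncated Laplace mechanism with dealer-generated keys attains this value. The unbiased correlated Gaussian protocol CorDP-DME has asymptotically at least twice this error. With $c$ colluders, $p=n^{o(1)}$ and polynomially small $\delta$, the optimum is $(2p/\epsilon)(\ln\min\{c+1,1/\delta\}+o(\ln n))$. The protocol attaining this has exponentially long messages, and it can beat every additive-noise mechanism by an unbounded factor. For $d$-dimensional inputs, correlated Gaussian noise is order-optimal when $\delta$ is polynomially small and $(p^2+pd)\,n^{\Omega(1)}\le c\le n/2$.

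## I. Introduction

In differentially private distributed mean estimation (DP-DME), a server estimates the average of vectors held by $n$ users without learning much about any one of them. Three approaches for an untrusted server are relevant here:

1. *Local DP* takes one round, but the users' noise accumulates.
2. *Secure aggregation* [7] gives the accuracy of a trusted server, but spends extra rounds recovering from dropouts.
3. *Correlated noise* takes one round and mostly cancels in the sum. Each dropout leaves some noise uncancelled.

Vithana, Cadambe, Calmon and Jeong [1] optimize the third approach over Gaussian noise. For scalar inputs and fixed $\epsilon$, their protocol CorDP-DME estimates the sum with error $O(\sqrt{p\ln(1/\delta)})$ under $p$ dropouts. They leave mechanisms beyond the Gaussian class to future work.

Their objective maximizes over dropout sets *outside* the expectation. In their threat model, however, users know their noise before they upload, and the server sees the uploads before it decides which ones count. Either can make the uncancelled terms point the same way. We therefore move the maximum inside the expectation and ask:

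> *How accurate can a single-round protocol be when the dropouts are chosen after the noise?*

A curator holding all $n$ inputs could return one noisy total for every dropout set, with error $p+O(1)$. A protocol cannot do this, because an estimate cannot depend on a message that is missing. We determine the price of that restriction.

### A. Our Contributions

Throughout, $\epsilon$ is fixed. Inputs are scalars except in the last item.

- We prove a converse for all single-round protocols. The error is at least $(2-o(1))(p/\epsilon)\ln\min\{c/p^2,1/\delta\}$ whenever this logarithm diverges (Theorem 1).
- We match the converse, including its constant, when a constant fraction of users collude. The decoder adds the messages and subtracts one precomputed key (Theorem 2).
- We also match it, up to $o(p\ln n)$, for every $c$ when $p=n^{o(1)}$ and $\delta=n^{-\Theta(1)}$ (Theorem 3). For one dropout and pure DP, the optimal error stays bounded if and only if $c$ does (Theorem 4). These two protocols use exponentially long messages.
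- For vectors, we show that CorDP-DME can be improved by at most a constant factor when $\delta=n^{-\Theta(1)}$ and $(p^2+pd)\,n^{\Omega(1)}\le c\le n/2$ (Theorem 5).

| Scheme | Error in units of $(p/\epsilon)\ln n$ |
|---|---|
| CorDP-DME [1], unbiased decoder | at least $4\sqrt\tau$ |
| Any additive noise, any decoder | at least $2$ |
| Saturated or truncated Laplace | at most $2$ |
| Best single-round protocol | $2\alpha$ |

*Table I. Limiting error under adaptive dropouts for scalar inputs, with $p=n^{o(1)}$, $c=n^{\alpha+o(1)}$ and $\delta=n^{-\tau}$, $\tau\ge1$.*

### B. Related Work

*1) Correlated noise.* The closest work is [1], whose converse concerns Gaussian covariance matrices and unbiased linear decoding. Constrained correlations are studied in [2]. Without dropouts, correlated additive noise approaches the optimal additive-noise cost of central pure DP [3]. Other dropout-tolerant protocols appear in [4]–[6]. We know of no earlier converse for noise-dependent dropouts that covers arbitrary correlated keys, beyond the $\Omega(p)$ bound given by reconstruction [10].

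*2) Manipulation and selective dropouts.* Cheu, Smith and Ullman [8] show that local protocols are vulnerable to forged messages. Sun, Imola and He [9] analyze selective dropouts for specific locally private histogram mechanisms. Our attack forges nothing, and it applies beyond the local model.

*3) Techniques.* The attack follows the martingale approach to fail-stop coin flipping [11]. Averaging a decoder over the other users' inputs appears in [12]. We control the attack's own leakage by a chain rule of the kind used in [13], and we iterate the privacy inequality as in group-privacy lower bounds [14]. The protocols use truncated Laplace noise [15] and non-interactive secure computation [16]. They also use randomly shifted rounding, which [17] applies to DP to leave few values near a rounding boundary.

## II. Problem Formulation

User $i\in[n]$ holds $x_i$ in the unit ball $\mathbb B^d$. In an offline phase, a dealer samples keys $(R_0,R_1,\dots,R_n)$ from any joint distribution, independently of the data. The server receives $R_0$ and user $i$ receives $R_i$. Keys include all private coins.

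In the online phase, user $i$ sends $Y_i=M_i(x_i,R_i)$. For each dropout set $D$ with $|D|\le p$, the server has an estimate
$$f_D=g_D\big(R_0,(Y_i)_{i\notin D}\big)\qquad\text{of}\qquad S_D=\sum_{i\notin D}x_i .$$
We assume $1\le p\le n/2$ and $0\le c\le n-1$. The response threshold of [1] is $t=n-p$.

**Definition 1 (Privacy).** A protocol is $(\epsilon,\delta)$-DP against $c$ colluders if the following holds for every $C\subseteq[n]$ with $|C|\le c$. For all datasets $x,x'$ differing in one user outside $C$, and all events $E$, the view $W=(R_0,R_C,Y_1,\dots,Y_n)$ satisfies
$$\mathbb P_x(W\in E)\le e^\epsilon\,\mathbb P_{x'}(W\in E)+\delta .$$

The definition in [1] imposes this inequality conditionally on everything in the view except the changed user's message. That *conditional form* implies Definition 1, so our converses cover it. The two agree when $\delta=0$.

**Definition 2 (Adaptive error).** The adaptive error of a protocol is
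$$A=\sup_x\Big(\mathbb E\max_{|D|\le p}\|f_D-S_D\|^2\Big)^{1/2}.$$
Its infimum over protocols satisfying Definition 1 is $A^*$.

The corresponding mean squared error of the *mean* lies between $A^2/n^2$ and $A^2/(n-p)^2$. Implied constants, and the meaning of "sufficiently large", may depend on $\epsilon$.

## III. The Cost of a Dropout: A Tail Interpretation

This section is informal. Suppose user $i$ sends $x_i+Z_i$. Changing the input from $-1$ to $1$ shifts the message by $2$, and may change probabilities only by a factor $e^\epsilon$. About an $e^{-\epsilon k}$ fraction of users must therefore have noise beyond $2k$. Dropping $p$ of them moves the estimate by $2kp$.

A protocol can cut off the last $q$ of this tail, leaving error $(2p/\epsilon)\ln(1/q)$. There are three ways to pay for the cut.

- *Expose the tail users.* This is allowed when $q\approx\delta$.
- *Distort their inputs.* This adds error $\sqrt{nq}$, which is affordable when $q\approx p^2/n$.
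- *Add their inputs back through coarse rounding.* A rounded sum usually does not react to dropouts at all. This works unless the colluders can push it across rounding boundaries, so it allows $q\approx p/c$.

The converse must handle nonlinear decoders such as the third. A server that holds $c$ keys can rerun the decoder on every choice of the colluders' inputs and average the results. The average is almost exactly linear in a typical further input, and the tail argument applies to it.

## IV. Proposed Approach and Main Results

### A. The Saturated Laplace Mechanism

Let $d=1$. For $b>0$ and $T\ge1$, define the odd function $\phi$ by
$$\phi(u)=\begin{cases}u,&0\le u\le T,\\ T+2b\big(1-e^{-(u-T)/b}\big),&u>T.\end{cases}\tag{1}$$
The dealer draws independent $e_i\sim\mathrm{Lap}(b)$ and $Z\sim\mathrm{Lap}(b_0)$, and gives $e_i$ to user $i$. The protocol is
$$R_0=Z+\sum_{i=1}^n\phi(e_i),\qquad Y_i=\phi(x_i+e_i),\qquad f_D=\sum_{i\notin D}Y_i-R_0 .\tag{2}$$
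The *truncated variant* takes $\phi$ to be the identity and conditions each $e_i$ on $[-T,T]$.

### B. Main Results

**Theorem 1 (Converse).** For every $d$, we have $A^*\ge pe^{-\epsilon}(1-\delta)/4$. If $L=\ln\min\{c/p^2,1/\delta\}$ is sufficiently large, then
$$A^*\ge\frac{2p}{\epsilon}\big(L-O(\ln L)\big).$$
Every private protocol with additive messages $Y_i=x_i+Z_i$ obeys this bound with $c=n-1$, whatever its collusion threshold, noise distribution and decoder.

**Theorem 2 (Any number of colluders).** Let $d=1$ and $L=\max\{1,\ln\min\{n/p^2,1/\delta\}\}$. With suitable parameters, protocol (2) or its truncated variant is $(\epsilon,\delta)$-DP against $n-1$ colluders, even in the conditional form, and has
$$A\le\frac{2p}{\epsilon}\big(L+O(\sqrt L)\big).$$

The proofs are in Appendices A and B. Together they give the following.

**Corollary 1 (Constant collusion rate).** Let $d=1$, $c=\Omega(n)$ and $\delta\le1/2$, and take $L$ as in Theorem 2. Then $A^*=\Theta(pL)$ for all $p\le n/2$. If $L\to\infty$, then $A^*=(2+o(1))\,pL/\epsilon$.

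The next two results, proved in Appendices C and D, show that the dependence on $c$ in Theorem 1 is real. Their error bounds do not involve $n$, although their messages have length exponential in $n$.

**Theorem 3 (Few colluders).** Let $d=1$, and let $\Lambda=\ln(2/\delta)$ be finite and sufficiently large. Then
$$A^*\le\frac{2p}{\epsilon}\left(\ln\Big(1+\frac cp\Big)+O\Big(\frac{\Lambda}{\sqrt{\ln\Lambda}}\Big)\right).$$

Theorems 1–3 now give the exact leading term.

**Corollary 2.** Let $d=1$, $p=n^{o(1)}$, $c+1=n^{\alpha+o(1)}$ and $\delta=n^{-\tau+o(1)}$, with $\alpha\in[0,1]$ and $\tau\in(0,\infty)$. Then
$$A^*=\frac{2p}{\epsilon}\big(\min\{\alpha,\tau\}+o(1)\big)\ln n .$$
Every additive mechanism has $A\ge\frac{2p}{\epsilon}(\min\{1,\tau\}-o(1))\ln n$.

**Theorem 4 (One dropout, pure DP).** If $d=p=1$ and $\delta=0$, then $A^*=O(2^c)$ for every $n$. Hence, by Theorem 1, $A^*$ stays bounded as $n\to\infty$ if and only if $c$ stays bounded.

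**Theorem 5 (Vectors).** If $L=\ln\min\{c/(p^2+pd),1/\delta\}$ is sufficiently large, then
$$(A^*)^2=\Omega(p^2L^2+pdL).$$

The proof is in Appendix E.

### C. Discussion on CorDP-DME

**Proposition 1.** Consider equicorrelated Gaussian noise with the unbiased decoder of [1].

1. If $d=1$, $\delta\to0$ and $n/p\to\infty$, then every private choice of parameters has $A\ge(4-o(1))\frac p\epsilon\sqrt{\ln(1/\delta)\ln(n/p)}$.
2. If $c\le n/2$ and $0<\delta\le1/2$, then the pairwise noise of [1], with suitable variances, is private and has $A^2=O\big(p(d+p\ln n)\ln(1/\delta)\big)$.

The proof is in Appendix F. Whenever $L\to\infty$, the bound in part 1 is asymptotically at least twice that of Theorem 2. This is a factor of four in mean squared error. Part 2 and Theorem 5 limit any further improvement.

**Corollary 3.** Fix $a\in(0,1)$. Suppose $n^{-1/a}\le\delta\le n^{-a}$ and $(p^2+pd)\,n^a\le c\le n/2$. Then, as $n\to\infty$,
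$$(A^*)^2=\Theta(p^2\ln^2n+pd\ln n),$$
with constants depending on $a$ and $\epsilon$. CorDP-DME with suitable variances attains this order.

## V. Conclusions and Limitations

For scalar inputs, we determined the leading term of the adaptive error in the regimes of Corollaries 1 and 2. In the second regime it depends on the number of colluders, a dependence that additive noise cannot exploit.

Some gaps remain. When $p$ is polynomial in $n$ and $c$ is polynomially smaller than $n$, our bounds contain $\ln(c/p^2)$ and $\ln(c/p)$ and need not match. For vectors we obtain only the order, and only in the range of Corollary 3. We do not treat $\epsilon\to0$.

Our new protocols use a dealer, and those of Theorems 3 and 4 are not practical. Theorem 3 is proved for Definition 1 and not for the conditional form. Finally, our attack uses the server's view and the keys of $c+1$ users. It does not cover dropouts chosen with less information.

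## References

[1] S. Vithana, V. R. Cadambe, F. P. Calmon, H. Jeong. Correlated privacy mechanisms for differentially private distributed mean estimation. SaTML 2025. arXiv:2407.03289.

[2] S. Vithana, V. R. Cadambe, F. P. Calmon, H. Jeong. Differentially private distributed mean estimation with constrained user correlations. ISIT 2025.

[3] M. Pathegama, S. Avasarala, V. R. Cadambe, J. Ziani. Local differential privacy with correlated noise achieves central-DP optimal cost. arXiv:2605.30476.

[4] C. Sabater, A. Bellet, J. Ramon. An accurate, scalable and verifiable protocol for federated differentially private averaging. arXiv:2006.07218.

[5] C. Sabater, S. Ben Mokhtar, J. Ramon. Dropout-robust mechanisms for differentially private and fully decentralized mean estimation. PoPETs 2026(2).

[6] T.-H. H. Chan, E. Shi, D. Song. Privacy-preserving stream aggregation with fault tolerance. FC 2012.

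[7] K. Bonawitz et al. Practical secure aggregation for privacy-preserving machine learning. CCS 2017.

[8] A. Cheu, A. Smith, J. Ullman. Manipulation attacks in local differential privacy. IEEE S&P 2021.

[9] H. Sun, J. Imola, X. He. Robust, lightweight locally differentially private histogram estimation and the role of dropout attacks. arXiv:2611.24623.

[10] I. Dinur, K. Nissim. Revealing information while preserving privacy. PODS 2003.

[11] R. Cleve, R. Impagliazzo. Martingales, collective coin flipping and discrete control processes. Manuscript, 1993.

[12] H. Asi, V. Feldman, K. Talwar. Optimal algorithms for mean estimation under local differential privacy. ICML 2022.

[13] T. Steinke, L. Zakynthinou. Reasoning about generalization via conditional mutual information. COLT 2020.

[14] T. Steinke, J. Ullman. Between pure and approximate differential privacy. J. Privacy and Confidentiality, 2016.

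[15] Q. Geng, W. Ding, R. Guo, S. Kumar. Tight analysis of privacy and utility tradeoff in approximate differential privacy. AISTATS 2020.

[16] A. Beimel, A. Gabizon, Y. Ishai, E. Kushilevitz, S. Meldgaard, A. Paskin-Cherniavsky. Non-interactive secure multiparty computation. CRYPTO 2014.

[17] C. Canonne, F. Su, S. Vadhan. The randomness complexity of differential privacy. ITCS 2025.

## Appendix A: Proof of Theorem 1

The attack selects dropouts using secret keys, so the selected set may itself leak information. The following lemma accounts for this.

**Lemma 1.** Let $z$ be uniform on $\{\pm1\}$, and let $W$ be $(\epsilon,\delta)$-DP in $z$. Let $X$ be discrete, with $I=I(z;X\mid W)$. Write $P_\pm$ for the law of $(W,X)$ given $z=\pm1$. For every event $E$ and every $\eta\in(0,1]$,
$$P_-(E)\le(1+\eta)^2e^\epsilon P_+(E)+2\delta+8e^\epsilon I/\eta .$$

*Proof.* Obtain $Q_\pm$ from $P_\pm$ by redrawing $X$ from its law given $W$ alone. This is post-processing, so $Q_-(E)\le e^\epsilon Q_+(E)+\delta$.

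The divergences $K_\pm=\mathrm{KL}(P_\pm\|Q_\pm)$ sum to $2I$. KL divergence dominates squared Hellinger distance, so $|\sqrt{P_\pm(E)}-\sqrt{Q_\pm(E)}|\le\sqrt{K_\pm}$. Since $(u+v)^2\le(1+\eta)u^2+2v^2/\eta$,
$$P_-(E)\le(1+\eta)Q_-(E)+2K_-/\eta,\qquad Q_+(E)\le(1+\eta)P_+(E)+2K_+/\eta .$$
Combining the three inequalities proves the lemma. ∎

By restricting inputs and estimates to the first coordinate, we may take $d=1$. We first prove the logarithmic bound. Assume $A\le2pL/\epsilon$, since otherwise there is nothing to prove.

Fix a set $\mathcal S$ of $s=c+1\ge p^2e^L$ users. Give them independent uniform inputs in $\{\pm1\}$, and give all other users the input $0$. For $D\subseteq\mathcal S$ with $|D|=p$, put
$$N(D,x)=f_D-S_D,\qquad M=\max_D|N(D,x)| .$$
Then $\mathbb EM^2\le A^2$, and $N(D,x)$ does not depend on the inputs in $D$. By negating inputs and estimates if necessary, assume that $\mathbb EN(D,x)\ge0$ for uniform $D$.

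**The attack.** Set
$$\eta=1/L,\qquad k=\lfloor(L-6\ln L)/\epsilon\rfloor,\qquad\theta=(2-2\eta)k-1,\qquad m=\lfloor s/2\rfloor .$$
List $\mathcal S$ in uniformly random order $i_1,\dots,i_s$, and visit the first $m$ users. Let $H_j$ consist of all keys, the users $i_1,\dots,i_j$, and their inputs. The set $D_j$ of users dropped so far will be a function of $H_j$, with $D_0=\emptyset$.

A *completion* after step $j$ assigns fresh uniform inputs to the unvisited users and drops a uniform set of $p-|D_j|$ of them. Let $V_j$ be the average of $N$ over completions, given $H_j$.

Let $B_j$ be the event $|D_{j-1}|<p$. On $B_j$, consider a completion after step $j-1$ and an unvisited user $i$. Let $V_i^\perp$ be the average of $N$ given that $i$ is dropped. Let $V_i^\pm$ be its average given that $i$ is kept with input $\pm1$. Define
$$\gamma_i=V_i^\perp-\frac{V_i^++V_i^-}2,\qquad\beta_i=\frac{V_i^+-V_i^-}2 .$$
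At step $j$, write $\gamma,\beta$ for the values at $i=i_j$, and set both to zero outside $B_j$. The attack drops $i_j$ exactly when $B_j$ holds and $\gamma\ge\theta$. Note that $(B_j,\gamma,\beta)$ is independent of $x_{i_j}$.

**Claim 1.** At every step, $\mathbb E[\gamma;B_j]=0$ and $\mathbb E\beta^2\le8A^2/s$. Moreover,
$$G:=\sum_{j=1}^m\mathbb E[\gamma;\,B_j,\ \gamma\ge\theta]\le A .$$

*Proof.* Condition on $H_{j-1}$ and suppose $B_j$ holds. A completion drops a fixed number of users. Hence both $V_i^\perp$ and $(V_i^++V_i^-)/2$ average to $V_{j-1}$ over the unvisited users $i$. So $\gamma$ has mean zero.

The next value $V_j$ is $V_{i_j}^\perp$ if $i_j$ is dropped. Otherwise it is $V_{i_j}^+$ or $V_{i_j}^-$ with equal probability. Outside $B_j$ no drops remain, and $V_j$ has conditional mean $V_{j-1}$. Therefore
$$\mathbb E[V_j-V_{j-1}]=\mathbb E[\gamma;B_j,\gamma\ge\theta].$$
The fresh inputs have the same conditional law as the true unvisited inputs, so $V_m\le\mathbb E[M\mid H_m]$. Thus $G=\mathbb EV_m-\mathbb EV_0\le A$.

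For each completed dropout set $D$, let $\hat N_D(i)$ be the average of $x_iN$ over the fresh inputs. It vanishes for $i\in D$. Hence $\beta_i=\mathbb E_D\hat N_D(i)/\mathbb P(i\notin D)$. At least $s/2\ge2p$ users are unvisited, so the denominator is at least $1/2$. The inequalities of Jensen and Bessel give $\sum_i\beta_i^2\le4\,\mathbb E[M^2\mid H_{j-1}]$. Averaging over the unvisited users gives the bound on $\beta$. ∎

Define
$$Q(u)=\frac1m\sum_{j=1}^m\mathbb P(B_j,\ \gamma\ge u),\qquad\lambda=(1+\eta)^2e^\epsilon .$$

**Claim 2.** For every $u$, we have $Q(u)\le\lambda Q(u+2-2\eta)+\zeta$, where $\zeta=O(L^4e^{-L})$.

*Proof.* Let $W_j$ consist of the whole order, $R_0$, all messages, and the keys and inputs of $i_{j+1},\dots,i_s$. For $j\ge1$ these are at most $c$ keys, so $W_j$ is $(\epsilon,\delta)$-DP in $z=x_{i_j}$.

Put $I_j=I(z;D_{j-1}\mid W_j)$. The variable $W_{j-1}$ determines both $W_j$ and $z$. The set $D_m$ and the order determine $D_{j-1}$. The chain rule therefore gives
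$$\sum_{j=1}^mI_j\le\sum_{j=1}^mI(W_{j-1};D_m\mid W_j)\le H(D_m)\le p\ln(es/p).\tag{3}$$

On $B_j$, define $F^\perp$ and $F^\pm$ in the same way as $V_{i_j}^\perp$ and $V_{i_j}^\pm$, with $f_D$ in place of $N$. The statistic $y=F^\perp-F^{z}$ is a function of $(W_j,D_{j-1})$. Indeed, the messages of later users can be recomputed from their keys for any inputs, and every other message it needs is an actual message. Since the fresh inputs have mean zero,
$$y=V_{i_j}^\perp-V_{i_j}^z-z=\gamma-z(1+\beta).$$

Apply Lemma 1 with $X=D_{j-1}$ and $E=\{B_j,\ y\ge u+1-\eta\}$. When $|\beta|\le\eta$:

- if $z=-1$, then $B_j$ and $\gamma\ge u$ imply $E$;
- if $z=1$, then $E$ implies $B_j$ and $\gamma\ge u+2-2\eta$.

By Claim 1, $\mathbb P(|\beta|>\eta)\le8A^2/(\eta^2s)$. Averaging over $j$ and using (3) proves the inequality with
$$\zeta=2\delta+\frac{8e^\epsilon p\ln(es/p)}{\eta m}+(1+\lambda)\frac{8A^2}{\eta^2s}.$$
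The function $v\mapsto\ln(ev)/v$ decreases on $[1,\infty)$, and $s/p\ge s/p^2\ge e^L$. So the three terms are $O(e^{-L})$, $O(L^2e^{-L})$ and $O(L^4e^{-L})$. ∎

**The attack uses its whole budget.** We have $Q(\theta)=\mathbb E|D_m|/m\le p/m=O(e^{-L})$ and $\lambda^k=O(e^LL^{-6})$. Applying Claim 2 $k$ times gives
$$\rho:=Q(-1)\le\lambda^k\Big(Q(\theta)+\frac{\zeta}{\lambda-1}\Big)=O(L^{-2}).$$

Let $\pi=\frac1m\sum_j\mathbb P(B_j)$. Split the identity $\mathbb E[\gamma;B_j]=0$ over the ranges $\gamma\ge\theta$, $-1\le\gamma<\theta$ and $\gamma<-1$, and average over $j$. This gives
$$0\le G/m+\theta\rho-(\pi-\rho).$$
Hence $\pi\le A/m+(\theta+1)\rho=O(1/L)$.

If $|D_m|<p$, then every $B_j$ holds. So $|D_m|=p$ with probability at least $1-\pi$, and
$$A\ge G\ge\theta\,\mathbb E|D_m|\ge\theta p(1-\pi)=\frac{2p}\epsilon\big(L-O(\ln L)\big).$$

**Additive messages.** Regard $Z_i$ as user $i$'s entire key. For two datasets that differ only at user $i$, the keys $Z_l=Y_l-x_l$ with $l\ne i$ are the same function of the messages. So privacy without colluders implies privacy against $n-1$ colluders.

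**The linear bound.** This is a reconstruction argument [10]. Give $p$ users uniform signs and the others $0$. Among subsets of these $p$ users, let $\hat D$ minimize $f_D$. Comparing it with the set of positive users gives $\mathbb ES_{\hat D}\le-p/2+2A$.

By privacy, changing $x_i$ changes $\mathbb P(i\in\hat D)$ by at most $1-e^{-\epsilon}(1-\delta)$. Thus $\mathbb ES_{\hat D}\ge-\frac p2\big(1-e^{-\epsilon}(1-\delta)\big)$, and $A\ge pe^{-\epsilon}(1-\delta)/4$. ∎

## Appendix B: Proof of Theorem 2

**Lemma 2.** Let $\phi$ be as in (1), $e\sim\mathrm{Lap}(b)$ and $|x|\le1$. Then $\xi=x-\phi(x+e)+\phi(e)$ has mean zero, satisfies $|\xi|\le1$, and vanishes when $|e|\le T-1$.

*Proof.* Given $x+e>T$, the overshoot $O=x+e-T$ is exponential with mean $b$. Also $\mathbb E[2b(1-e^{-O/b})]=b$. The lower tail is symmetric, so $\mathbb E\phi(x+e)=x$. The other two statements hold because $0<\phi'\le2$, with $\phi'=1$ on $(-T,T)$. ∎

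Put $\eta=1/(4\sqrt L)$, and choose $b,b_0$ so that $2/b=(1-\eta)\epsilon$ and $4/b_0=\eta\epsilon$. Given $R_0$ and all other users' keys, the density of $e_i$ is proportional on its support to
$$\exp\big(-|e|/b-|\kappa-\phi(e)|/b_0\big)\tag{4}$$
for some $\kappa$. Its logarithm is Lipschitz with constant $1/b+2/b_0=\epsilon/2$.

**Case 1: $n/p^2\le1/\delta$.** Use (1) with $T=1+bL$. Two inputs differ by at most $2$, so by (4) the variable $x_i+e_i$ is conditionally $\epsilon$-DP. The same holds for $Y_i$. The error is
$$f_D-S_D=-Z-\sum_{i=1}^n\xi_i+\sum_{i\in D}\big(\xi_i-\phi(e_i)\big).$$
By Lemma 2, the $\xi_i$ are independent and centered, with variance at most $e^{-L}\le p^2/n$. Hence
$$A\le\sqrt2\,b_0+p+p(T+2b+1)=\frac{2p}\epsilon\big(L+O(\sqrt L)\big).$$

**Case 2: $n/p^2>1/\delta$.** Use the truncated variant with $T=2+L/a$, where $a=1/b-1/b_0=\frac\epsilon2(1-\frac32\eta)$.

On each side of zero, the density (4) decays at exponential rate at least $a$. So each end interval of length $2$ has mass at most $e^{-a(T-2)}\le\delta$. For two inputs, the message densities are within a factor $e^\epsilon$ on their common support. The rest of either support corresponds to part of one end interval. This proves conditional $(\epsilon,\delta)$-DP.

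Finally, $A\le\sqrt2\,b_0+pT=\frac{2p}\epsilon(L+O(\sqrt L))$. ∎

## Appendix C: Proof of Theorem 3

We use the following published result.

**Theorem (Beimel et al. [16]).** Fix finite input sets and a finite output set. There is a one-message protocol in which a dealer generates keys from any function $h$ between these sets, and the server recovers $h(x)$ exactly. For every coalition $C$, the joint law of its keys and the other users' messages depends only on the *residual function* $h(x_{[n]\setminus C},\cdot)$. The communication is exponential in the number of users.

Our dealer samples functions $h_D$ of $(x_i)_{i\notin D}$ and runs an independent instance for each $D$. It suffices to prove that the family of residual functions is private. To make the sets finite, we round inputs to multiples of $1/n$ and outputs to the nearest integer in $[-n,n]$. This adds at most $2$ to the error.

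If $\ln(1+c/p)>\Lambda$, Theorem 2 already gives the result. Otherwise set
$$\eta=(\ln\Lambda)^{-1/2},\qquad m=\lceil8\eta\Lambda\rceil,\qquad r=\lceil p/\eta\rceil,\qquad K=2(2p+r)\Lambda^{1/4},$$
$$b=\frac2{\epsilon-7\eta},\qquad b_0=\frac K\eta,\qquad T=1+b\big(1+\ln(1+c/p)+\eta\Lambda\big).$$

**Construction.** The dealer independently draws:

- $Z\sim\mathrm{Lap}(b_0)$, and shifts $s_1,\dots,s_m$ uniform on $[0,K)$;
- for each user, $e_i\sim\mathrm{Lap}(b)$ and a uniform class $\kappa_i\in[m]$.

Given the classes, it draws independent $w_{ij}$, uniform on $[-1,1]$ if $j=\kappa_i$ and uniform on $[-2,2]$ otherwise. With $\xi_i$ as in Lemma 2, define
$$h_D=Z+\sum_{i\notin D}(x_i-\xi_i)-\sum_{i\in D}\phi(e_i)+\sum_{j=1}^mK\Big\lfloor\frac{a_j(D)}K\Big\rfloor,$$
$$a_j(D)=s_j+\sum_{i\notin D:\,\kappa_i=j}\xi_i+\sum_{i\in D}w_{ij}.$$
This does not involve the inputs in $D$. Put $y_{ij}=w_{ij}-\xi_i\mathbf 1\{\kappa_i=j\}$, which lies in $[-2,2]$. Dropping user $i$ adds $y_{ij}$ to $a_j$ and subtracts $\phi(x_i+e_i)$ from the unrounded part of $h_D$.

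**Accuracy.** The error of $h_\emptyset$ is $Z$ plus $m$ rounding errors. Conditionally on everything except the shifts, these errors are independent, centered and bounded by $K$.

A dropout set changes the $j$th floor by at most one. It can do so only if $a_j(\emptyset)$ is within $2p$ of a multiple of $K$. The number $X$ of such classes is $\mathrm{Bin}(m,4p/K)$, so $K(\mathbb EX^2)^{1/2}\le4pm+K\sqrt m$. Therefore
$$A\le p(T+2b+1)+4pm+2K\sqrt m+\sqrt2\,b_0+2=\frac{2p}\epsilon\big(\ln(1+c/p)+O(\eta\Lambda)\big).$$

**Privacy.** Fix a coalition $C$, a user $i\notin C$, and the other honest inputs. Let
$$\sigma_j=\sum_{l\notin C:\,\kappa_l=j}\xi_l,\qquad\omega_j=(s_j+\sigma_j)\bmod K .$$
Let $W$ consist of $\omega$ and all $(e_l,\kappa_l,w_l)$ with $l\ne i$. For every input, $\omega$ is uniform and independent of $Z$ and of all the users' variables. Hence the law of $W$ does not depend on $x_i$. Given $W$, the tuple $(e_i,\kappa_i,w_i,Z)$ keeps its original law.

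Let $J$ be the set of classes whose $\omega_j$ is within $2p+r$ of $0$ or $K$. Call $W$ *good* if $|J|\le\eta m$ and at most $r$ colluders have $|e_l|>T-1$.

**Claim 3.** $W$ is good with probability at least $1-\delta$.

*Proof.* Each class lies in $J$ independently with probability $\Lambda^{-1/4}$. Since $\eta\ln\Lambda=1/\eta$ is large,
$$\mathbb P(|J|>\eta m)\le2^m\Lambda^{-\eta m/4}\le e^{-m/(8\eta)}\le\delta/2 .$$
Each colluder has $|e_l|>T-1$ with probability $q=e^{-1-\eta\Lambda}/(1+c/p)$. At least $r$ of them do so with probability at most $(ecq/r)^r\le e^{-\eta\Lambda r}\le\delta/2$. ∎

**Claim 4.** Given a good $W$, the residual functions are $\epsilon$-DP in $x_i$.

*Proof.* For any $D$ and any colluder inputs, write $a_j(D)=s_j+\sigma_j+\Delta_j$. By Lemma 2, $|\Delta_j|\le2p+r$. User $i$ enters $\Delta_j$ only through $y_{ij}$. Since $s_j\in[0,K)$,
$$\Big\lfloor\frac{a_j(D)}K\Big\rfloor=\Big\lceil\frac{\sigma_j-\omega_j}K\Big\rceil+\Big\lfloor\frac{\omega_j+\Delta_j}K\Big\rfloor .$$
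The last term vanishes for $j\notin J$. So all residual functions are determined by $W$ and
$$u=x_i+e_i,\qquad y_J=(y_{ij})_{j\in J},\qquad\Theta=Z+x_i-\xi_i+\sum_jK\Big\lceil\frac{\sigma_j-\omega_j}K\Big\rceil .$$

The variable $u$ is $(2/b)$-DP. Condition on it, which fixes $\xi_i$. Let $\theta_0$ be the value of $\Theta-Z$ with user $i$'s contributions omitted. It is a function of $W$, and $|\Theta-Z-\theta_0|\le K+2\le2K$.

Given $\kappa_i$ as well, $\Theta$ and $y_J$ are independent. The density of $\Theta$ is within a factor $e^{2\eta}$ of that of $\theta_0+Z$. Relative to the uniform law on $[-2,2]^J$, the density of $y_J$ equals $1$ if $\kappa_i\notin J$, and lies in $[0,2]$ otherwise.

Now average over $\kappa_i$, which lies in $J$ with probability at most $\eta$. Relative to a law that does not depend on $x_i$, the density of $(\Theta,y_J)$ lies in $[e^{-2\eta}(1-\eta),\,e^{2\eta}(1+\eta)]$. The ratio of these endpoints is at most $e^{7\eta}$. The total privacy loss is at most $2/b+7\eta=\epsilon$. ∎

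Claims 3 and 4 give $(\epsilon,\delta)$-DP. ∎

## Appendix D: Proof of Theorem 4

We again use [16]. First take inputs in $\{0,1\}$ and a privacy budget $\epsilon'$. Let $K=\max\{1,7\cdot2^c/\epsilon'\}$.

**Construction.** For each vertex $v\in\{0,1\}^n$, the dealer draws an independent radius $J(v)=K(1+\mathrm{Exp}(1))$. This defines a window $[\,|v|-J(v),\,|v|+J(v)\,]$, where $|v|$ is the Hamming weight. Given the windows, each edge of the cube gets an independent label, uniform on the intersection of the windows of its endpoints. With $Z\sim\mathrm{Lap}(K)$, set
$$h_\emptyset(x)=Z+|x|,\qquad h_{\{i\}}(x)=Z+\text{the label of the edge at $x$ in direction $i$}.$$
The second function does not depend on $x_i$. All $n$ labels at $x$ lie in the window of $x$. So every error is at most $|Z|+J(x)+1$, and $A=O(K)$.

**Privacy.** The colluders' inputs range over a subcube $\mathcal Q$ with at most $2^c$ vertices. The residual functions are determined by $Z+\sum_{l\notin C}x_l$ and by the *offsets*, meaning the labels at each $v\in\mathcal Q$ minus $|v|$.

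Index the radii on $\mathcal Q$ by the colluders' inputs, and condition on them. Neither their law nor that of the offsets along edges inside $\mathcal Q$ depends on the honest inputs. The edges leaving $\mathcal Q$ have distinct outer endpoints, so their offsets are independent.

Consider such an edge at $v$ in direction $i$, with outer radius $J'$. The two windows overlap in an interval whose length $\ell(J')\ge K$ is the same for $x_i=0$ and $x_i=1$. Put
$$\Psi(a)=\mathbb E\big[\mathbf 1\{J'\ge a\}/\ell(J')\big].$$
On $[-J(v),J(v)]$, the offset has density $\Psi(|u-1|)$ if $x_i=0$ and $\Psi(|u+1|)$ if $x_i=1$.

Increasing $J'$ by $2$ multiplies its density by $e^{-2/K}$ and increases $\ell$ by at most $4$. Thus $\Psi(a)\ge\Psi(a+2)\ge e^{-6/K}\Psi(a)$. Changing $x_i$ affects the laws of at most $2^c$ offsets and of the noisy total. The privacy loss is at most $(6\cdot2^c+1)/K\le\epsilon'$.

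**Real inputs.** Expand $(x_i+1)/2$ to $\lceil\log_2n\rceil$ binary digits, which changes any sum by $O(1)$. Run an independent copy of the protocol on digit $l$, with budget $\epsilon/(2l^2)$. The budgets sum to less than $\epsilon$, and the error is $O(1+\sum_l2^{-l}l^22^c)=O(2^c)$. ∎

## Appendix E: Proof of Theorem 5

Theorem 1 gives $A^2=\Omega(p^2L^2)$, which suffices if $d<72L$. Let $d\ge72L$. We may assume $A^2\le pdL$.

Take $\mathcal S$, $s$ and $N$ as in Appendix A, now with inputs uniform on $\{\pm d^{-1/2}\}^d$. Let $D$ be a uniform $p$-subset of $\mathcal S$. Conditionally on the keys, define
$$\gamma_i=\mathbb E[N\mid i\in D]-\mathbb E[N\mid i\notin D],\qquad\beta_i(v)=\mathbb E[N\mid i\notin D,x_i=v]-\mathbb E[N\mid i\notin D].$$
Choose $i$ uniformly from $\mathcal S$ and $v$ uniformly from $\{\pm d^{-1/2}\}^d$, independently of the keys, and omit the index $i$.

Centered functions of distinct inputs are orthogonal. As in Claim 1, this gives $\mathbb E\|\beta(v)\|^2\le4A^2/s$.

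With $\pi=p/s$, we have $\gamma_i=\mathbb E[N(\mathbf 1_{i\in D}-\pi)]/(\pi(1-\pi))$. The covariance matrix of the indicators $\mathbf 1_{i\in D}$ has largest eigenvalue $\pi(1-\pi)s/(s-1)$. Bessel's inequality therefore gives $\mathbb E\|\gamma\|^2\le4A^2/p$.

Put $r=4A/\sqrt p$ and
$$Q(l)=\mathbb P\big(\langle\gamma,v\rangle\ge l,\ \|\gamma\|\le r+3l\big).$$
The vector $v$ is symmetric and independent of $\gamma$, so Markov's inequality gives $Q(0)\ge3/8$.

As in Claim 2, a server holding the keys of $\mathcal S\setminus\{i\}$ can compute $y=\gamma-x_i-\beta(x_i)$. Apply Definition 1 to the inputs $x_i=-v$ and $x_i=v$, with the event
$$\langle y,v\rangle\ge l+\tfrac12,\qquad\|y\|\le r+3l+\tfrac32 .$$
Suppose $\|\beta(x_i)\|\le1/2$. For $x_i=-v$, this event is implied by the event defining $Q(l)$. For $x_i=v$, it implies the event defining $Q(l+1)$. Hence
$$Q(l)\le e^\epsilon Q(l+1)+\delta+16(1+e^\epsilon)A^2/s=e^\epsilon Q(l+1)+O(Le^{-L}).$$

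Iterating $k=\lfloor L/(2\epsilon)\rfloor$ times shows that $Q(k)\ge e^{-L}$ for large $L$. Hoeffding's inequality, applied to $v$, gives
$$Q(k)\le\exp\Big(-\frac{k^2d}{2(r+3k)^2}\Big).$$
So $r+3k\ge k\sqrt{d/(2L)}$. Since $d\ge72L$, we get $r\ge\frac k2\sqrt{d/(2L)}$, and $A^2=pr^2/16=\Omega(pdL)$. ∎

## Appendix F: Proof of Proposition 1

Let $\sigma_0^2$ be the least variance for which the Gaussian mechanism with sensitivity $2$ is $(\epsilon,\delta)$-DP. Gaussian noise with covariance $\Sigma$ across users protects user $i$ exactly when $(\Sigma^{-1})_{ii}\le\sigma_0^{-2}$ [1]. For fixed $\epsilon$, the standard Gaussian tail estimate gives $\sigma_0^2=(8+o(1))\ln(1/\delta)/\epsilon^2$ as $\delta\to0$. Also $\sigma_0^2=O(\ln(1/\delta))$ for $\delta\le1/2$.

**Part 1.** Let the noise have variance $\sigma^2$ and correlation $\rho$, and put $\nu=\sigma^2(1-\rho)$. This is the eigenvalue of $\Sigma$ orthogonal to the all-ones vector. So $(\Sigma^{-1})_{ii}\ge(1-1/n)/\nu$, and privacy forces $\nu\ge(1-1/n)\sigma_0^2$.

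The differences $Z_i-Z_j$ are jointly distributed as those of independent $\mathcal N(0,\nu)$ variables. Form $p$ disjoint blocks of $\lfloor n/p\rfloor$ users. Compare dropping the user with the largest noise in each block against dropping the user with the smallest. The two errors differ by $(2+o(1))\,p\sqrt{2\nu\ln(n/p)}$ in expectation. The adaptive error is at least half of this.

**Part 2.** Give every pairwise noise term and every private noise term variance $v=4\sigma_0^2/n$ per coordinate. Remove the terms known to the colluders. The $h\ge n/2$ honest users then have covariance $v(h+1)I-v\mathbf 1\mathbf 1^{\mathsf T}$. The diagonal entries of its inverse are at most $2/(hv)\le\sigma_0^{-2}$, so the protocol is private.

For each $D$, the error is an isotropic Gaussian with variance at most $4(p+1)\sigma_0^2$ per coordinate. There are at most $(n+1)^p$ sets $D$. Gaussian concentration and a union bound give $A^2=O\big(p\sigma_0^2(d+p\ln n)\big)$. ∎
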